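# Smoothness Thresholds for a Bahadur Representation of a Nonparametric Measure of Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how smooth a location–scale regression must be for the quantile measure of heteroskedasticity of Song and Taamouti (2021) to be estimable at rate $\sqrt T$. The mean and the scale are Hölder functions of $d$ covariates. The error is independent of the covariates and has a bounded density with Hölder exponent $\alpha\in[0,1]$. We construct an estimator that has a Bahadur representation when the smoother of the two functions has exponent above $d/(2+2\alpha)$ and the rougher has exponent above $d/\max\{3,2+2\alpha\}$. We assume a design density bounded above and below on a cube, more than two error moments, well identified quantiles, and absolute regularity at a sufficiently fast polynomial rate. The estimator uses the smoothness exponents and bounds. If either inequality is strictly reversed, no estimator is uniformly $\sqrt T$-consistent, even with independent data. For a non-constant mean, the representation contains a term that is absent from the earlier one, and we show that no estimator can dispense with it in general.

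## 1 Introduction

A measure of heteroskedasticity can be compared across populations only if its sampling error is understood. Song and Taamouti (2021) proposed as a measure the proportional reduction in expected check loss obtained by letting a quantile of the regression error depend on the covariates. It descends from the quantile coefficients of determination of Koenker and Machado (1999) and Noh, El Ghouch and Van Keilegom (2013). Their Theorems 1 and 3 give Bahadur representations for a plug-in estimator, with a constant and a non-constant mean. These theorems require a conditional quantile with more than $d/2$ derivatives, a differentiable design density, and an error density that is differentiable near the quantile.

The exponent $d/2$ is the usual limit of first-order methods, which need nuisance estimates with error $o_p(T^{-1/4})$. Wornbard et al. (2026) impose this rate for kernel measures of noise heterogeneity. Second-order corrections reach $d/4$ for some smooth functionals (Robins et al., 2008; Newey and Robins, 2018), and Zhang, Liu and Zhang (2026) extend them to quantile treatment effects. Aronow and Lopatto (2026) give minimax exponents for a constant error variance, and Kotekal and Kundu (2023) give minimax rates for testing heteroskedasticity. Müller, Schick and Wefelmeyer (2004) and Neumeyer and Van Keilegom (2010) estimate features of the error law from residuals. To our knowledge, this literature does not determine the smoothness needed for the measure. The obstacle is the kink of the check loss: the second-order bias involves the error density, which may be rough.

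Our contributions are as follows.

1. Under the conditions listed in the abstract, we obtain a Bahadur representation whenever the Hölder exponents exceed the values in the table below. The design density need not be smooth.
2. We prove that none of these values can be lowered.
3. We identify the first-order cost of estimating a non-constant mean. It is missing from Theorem 3 of Song and Taamouti (2021), and it cannot be avoided in general.

| Error density | Smoother of mean and scale | Rougher of mean and scale |
|---|---|---|
| only bounded | $d/2$ | $d/3$ |
| Hölder, $0<\alpha\le 1/2$ | $d/(2+2\alpha)$ | $d/3$ |
| Hölder, $1/2\le\alpha\le1$ | $d/(2+2\alpha)$ | $d/(2+2\alpha)$ |

The value $d/(2+2\alpha)$ is what a Taylor expansion of the expected loss suggests. The value $d/3$ needs a different argument, which is the main step of the paper (Lemma 3). We fit the whole location–scale model at all resolutions. If the fitted quantile curve still has error $b$, then the expected loss must be almost quadratic on intervals of length $b$, however rough the error density may be. It is known that irregular errors make a location easier to estimate (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014; Compton and Valiant, 2025). We use this principle without any assumption on the presence, position or form of the irregularity.

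One of our conditions is stronger than that of Song and Taamouti (2021). They assume strong mixing, while we assume absolute regularity, at a rate that depends on the distance from the thresholds. Independent data and geometrically absolutely regular data always qualify. Our estimator also uses the smoothness exponents and bounds, and we make no claim about its computational cost.

Section 2 defines the measure. Section 3 presents the estimator and its Bahadur representations. Section 4 gives the lower bounds, and Section 5 concludes. Assumptions and proofs are in Appendices A.1 and A.2.

## 2 Framework

We observe $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$, $t=1,\dots,T$, from a strictly stationary process with

$$Y_t=m(X_t)+\sigma(X_t)\epsilon_t. \tag{1}$$

The error $\epsilon_t$ is independent of $X_t$ and has mean zero, distribution function $F$ and density $f$. Fix $\tau\in(0,1)$, let $q$ be the $\tau$-th quantile of $F$, and put

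$$\rho_\tau(y)=y(\tau-1\{y<0\}),\qquad L(z)=E\rho_\tau(\epsilon-z).$$

Thus $L'=F-\tau$, and $L''=f$ almost everywhere. For a weight $w\ge0$ supported in $\mathcal X=[0,1]^d$, the unrestricted and restricted expected losses are

$$N=E[w\rho_\tau(Y-m-q\sigma)]=L(q)E[w\sigma],$$

$$D=\min_yE[w\rho_\tau(Y-m-y)]=E[w\sigma L(\xi/\sigma)].$$

Here $\xi$ is the minimizer, and functions are evaluated at $X$. The measure of heteroskedasticity is

$$H=1-N/D. \tag{2}$$

Song and Taamouti (2021) use the unweighted quantile of $Y-m(X)$ in place of $\xi$. The two definitions agree when $w$ is constant on the support of $X$. For other weights, Theorems 1 and 2 concern (2).

Let $s_m,s_\sigma>0$ and $\alpha\in[0,1]$ be the Hölder exponents of $m$, $\sigma$ and $f$. The case $\alpha=0$ means only that $f$ is bounded. Write

$$s=\min\{s_m,s_\sigma\},\qquad s^*=\max\{s_m,s_\sigma\},\qquad \bar\alpha=\max\{\alpha,1/2\}.$$

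Our smoothness condition is

$$s^*>\frac d{2+2\alpha}\qquad\text{and}\qquad s>\frac d{2+2\bar\alpha}. \tag{3}$$

## 3 Estimation and asymptotic distribution

Let $M$ be the bound in Assumptions C.1–C.5, and let $\kappa>0$ be the small constant in Assumption C.6. Set

$$n=\lfloor T^{1-\kappa}\rfloor,\quad \nu=n^{-1/2-\kappa},\quad \gamma=6\kappa,\quad \delta=\nu^{1/(2+\bar\alpha)},\quad \delta_*=\nu^{1/(2+\alpha)}.$$

Let $(\delta_m,\delta_\sigma)$ be $(\delta_*,\delta)$ if $s_m\ge s_\sigma$, and $(\delta,\delta_*)$ otherwise.

Put $T_0=\lfloor T^{1-\kappa/3}\rfloor$ and $k_T=\lceil T^{\kappa/3}\rceil$. Among the observations $t=k_T,2k_T,\ldots\le T_0$, keep those with $X_t\in\mathcal X$, and form nine training samples of size $n$. Write $\mathbb P_j$ for the average over sample $j$. The observations with $t\ge T_0+k_T$ form the evaluation sample.

The *partition of side $h$* divides $\mathcal X$ into $\lceil1/h\rceil^d$ equal cubes. Polynomials on $\mathcal X$ have degree at most $\lceil s^*\rceil$. A *series fit* is a least squares polynomial fit on each cube. For a *median fit with exponent $s'$*, split a sample into $\lceil\log^2n\rceil$ equal groups, discarding any remainder, and take the pointwise median of their series fits of side $n^{-1/(2s'+d)}$.

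The estimator is built in five steps. It is set to zero if a step is undefined.

**(i) Pilot estimates.** On sample 1, let $\bar m$ be the median fit of $Y$ with exponent $s_m$. Put

$$\bar p=\mathbb P_21\{Y\le\bar m(X)\},\qquad S=2\rho_{\bar p}(Y-\bar m(X)).$$

On sample 3, let $\bar\sigma$ be the median fit of $S$ with exponent $s_\sigma$.

**(ii) A fit of the whole model.** For $0<u\le1$ with $u^{2-\gamma}\ge n^{-1/2}$, let $\mathcal B(u)$ be the partition of side $u^{(3-2\gamma)/d}$. To $u$ and $B\in\mathcal B(u)$ attach the test functions

$$\psi(x,y)=u^21_B(x)\qquad\text{and}\qquad \psi(x,y)=1_B(x)\Big(u-\Big|\frac{y-p_1(x)}{p_2(x)}\Big|\Big)_+,$$

where $p_1,p_2$ are polynomials with $|p_1|\le\log n$ and $1/(2M)\le p_2\le2M$ on $B$.

Consider the laws $Q$ on $\mathcal X\times\mathbb R$ of the form (1) that satisfy C.3 and C.4 and have design density in $[M^{-2},M^2]$. Choose one, with mean $m_Q$ and scale $\sigma_Q$, such that

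$$\|m_Q-\bar m\|_\infty\le\delta_m,\quad \|\sigma_Q-\bar\sigma\|_\infty\le\delta_\sigma,\quad |\mathbb P_4\psi-Q\psi|\le|B|u^\gamma n^{-1/2}\log^2n \tag{4}$$

for all test functions. This is a minimum distance fit in the spirit of Yatracos (1985). Recenter it by setting

$$\tilde m=m_Q+\sigma_Q\,\mathbb P_5[(Y-m_Q)/\sigma_Q],\qquad \tilde\sigma=\sigma_Q\,\mathbb P_5[S/\sigma_Q].$$

Put $U=Y-\tilde m(X)$ and $V=S-\tilde\sigma(X)$.

**(iii) A local quadratic for the loss.** Let $\hat L(z)=\mathbb P_6\rho_\tau(U/\tilde\sigma-z)$. For each $\theta$, choose $(\hat\ell(\theta),\hat\lambda(\theta))\in[-1,1]\times[0,M]$ so that

$$\big|\hat L(\theta+v)-\hat L(\theta)-\hat\ell(\theta)v-\tfrac12\hat\lambda(\theta)v^2\big|\le\nu\log n \tag{5}$$

holds on the longest possible interval $|v|\le R$ with $R\le1$. Ties are broken lexicographically.

**(iv) Quantiles.** Use the grid of points $y\in\sqrt\nu\,\mathbb Z$ with $|y|\le M/\min\{\tau,1-\tau\}$. On this grid, let $\hat q$ minimize $|\hat\ell(y)|$, and let $\hat\xi$ minimize

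$$\big|\mathbb P_7\big[w\{\hat\ell(\theta_y)-\hat\lambda(\theta_y)\theta_yV/\tilde\sigma\}\big]\big|,\qquad \theta_y=y/\tilde\sigma(X). \tag{6}$$

**(v) Corrected losses.** On samples $j=8,9$, let $\hat\mu_j$ and $\hat\varsigma_j$ be the series fits of $U$ and $V$ of side $n^{-(1-2\kappa)/d}$. Write $U_z=U+zV$ and $\hat g_{j,z}=\hat\mu_j+z\hat\varsigma_j$. Following the double cross-fitting of Newey and Robins (2018), put

$$\Pi(z,z')=U_z\hat g_{9,z'}+U_{z'}\hat g_{8,z}-\hat g_{8,z}\hat g_{9,z'}.$$

With $\hat\theta=\hat\xi/\tilde\sigma(X)$, define

$$\hat\Psi_N=w\Big[\rho_\tau(U-\hat q\tilde\sigma)+\hat\ell(\hat q)U_{\hat q}-\frac{\hat\lambda(\hat q)}{2\tilde\sigma}\Pi(\hat q,\hat q)\Big],$$

$$\hat\Psi_D=w\Big[\rho_\tau(U-\hat\xi)+\hat\ell(\hat\theta)U-\frac{\hat\lambda(\hat\theta)}{2\tilde\sigma}\Pi(0,2\hat\theta)\Big].$$

Both are zero for $X\notin\mathcal X$. Let $\hat N$ and $\hat D$ be their averages over the evaluation sample, and set $\hat H=1-\hat N/\hat D$.

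The representations use the following variables, with functions evaluated at $X_t$:

$$\bar e_t=\frac{w\rho_\tau(Y_t-m-\xi)}D-1,\qquad \bar u_t=\frac{w\rho_\tau(Y_t-m-q\sigma)}N-1,$$

$$\bar c_t=\frac{w\,\{F(\xi/\sigma)-\tau\}(Y_t-m)}D.$$

### 3.1 Constant mean

If $m$ is known to be constant, take $s_m=\max\{s_\sigma,d\}$. Replace $\hat\Psi_D$ by $w\rho_\tau(Y-\hat y)$, where $\hat y$ minimizes $\mathbb P_7[w\rho_\tau(Y-y)]$. Call the resulting estimator $\hat H_0$.

**Theorem 1** *Let $m$ be an unknown constant, let $s_\sigma>d/(2+2\bar\alpha)$, and let Assumptions C.1–C.6 hold. Then*

$$\sqrt T(\hat H_0-H)=(1-H)\frac1{\sqrt T}\sum_{t=1}^T(\bar e_t-\bar u_t)+o_p(1),$$

*uniformly over the processes that satisfy these conditions with the same constants.*

This is the expansion in Theorem 1 of Song and Taamouti (2021). Here $s_\sigma>d/3$ suffices for a bounded error density, and $s_\sigma>d/4$ suffices for a Lipschitz one.

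### 3.2 Non-constant mean

The next theorem is our main result.

**Theorem 2** *Let the smoothness condition (3) and Assumptions C.1–C.6 hold. Then*

$$\sqrt T(\hat H-H)=(1-H)\frac1{\sqrt T}\sum_{t=1}^T(\bar e_t-\bar u_t+\bar c_t)+o_p(1), \tag{7}$$

*uniformly over the processes that satisfy these conditions with the same constants.*

For a fixed process, the central limit theorem for mixing sequences now gives a centered normal limit. Its variance is $(1-H)^2$ times the long-run variance of $\bar e_t-\bar u_t+\bar c_t$. Under homoskedasticity the summands vanish, and (7) gives $\hat H=o_p(T^{-1/2})$.

The term $\bar c_t$ is an adjustment for a first-step regression, of the kind studied by Newey (1994). Theorem 3 of Song and Taamouti (2021) states (7) without it. That statement fails already for smooth Gaussian regressions, whichever estimator is used.

**Proposition 1** *Let the data be i.i.d. with normal errors, let C.2 and C.3 hold, and let $\tau\ne1/2$. Suppose $\sigma$ is not almost everywhere constant on $\{w>0\}$, and put $g=F(\xi/\sigma)-\tau$ on $\mathcal X$ and $g=0$ elsewhere. No estimator satisfies (7) with $\bar c_t$ deleted at all of the mean functions $m+\vartheta g$, $\vartheta\in[0,2]$. The same holds if $\xi$ is defined as the unweighted quantile.*

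## 4 Lower bounds

Define

$$c_0=\min\Big\{\frac{(2+\alpha)s^*}{2s^*+d},\ \frac{(2+\bar\alpha)s}{2s+d}\Big\}. \tag{8}$$

Condition (3) is equivalent to $c_0>1/2$. We have $c_0<1/2$ exactly when one of the inequalities in (3) is strictly reversed.

**Theorem 3** *Let $c_0<1/2$, $w=1_{\mathcal X}$, and $M$ be sufficiently large. Let $\mathcal P$ consist of the i.i.d. models (1) that satisfy C.2–C.5 with $X$ uniform on $\mathcal X$. For every $c>c_0$,*

$$\liminf_{T\to\infty}\ \inf_{\check H}\ \sup_{\mathcal P}\ \Pr\big(|\check H-H|\ge T^{-c}\big)\ge\frac12,$$

*where the infimum is over all estimators. If $s_\sigma<d/(2+2\bar\alpha)$, the conclusion also holds on the subclass with $m=0$, with $c_0$ replaced by $(2+\bar\alpha)s_\sigma/(2s_\sigma+d)$.*

Thus the thresholds in Theorems 1 and 2 cannot be lowered. The two inequalities in (3) have different sources. An irregularity of $f$ at a point $z$ helps to locate the curve $m+z\sigma$, and this relaxes the condition on the rougher function. It does not help to separate $m$ from $\sigma$ along that curve, which is needed for $D$. One of the two functions must therefore meet the first inequality.

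## 5 Conclusion

Under Assumptions C.1–C.6, the measure of heteroskedasticity has an estimator with the representation (7) throughout the region (3). Outside the closure of that region, it cannot be estimated uniformly at rate $\sqrt T$. We have not settled the boundary cases or the exact rates outside the region. We have also not derived a non-degenerate limit for $\hat H$ under homoskedasticity.

## A Assumptions and proofs of main results

### A.1 Technical assumptions

Write $\|g\|_{s'}$ for the Hölder norm on $\mathcal X$. It bounds the derivatives of $g$ up to order $\lceil s'\rceil-1$, and the Hölder constants of order $s'-\lceil s'\rceil+1$ of the highest ones. Fix $M\ge1$ and $r>2$.

**C.1.** The process $\{(X_t,Y_t)\}$ is strictly stationary and absolutely regular, with coefficients $\beta(k)\le Mk^{-a}$ for some $a>\max\{3/\kappa,\ r/(r-2)\}$.

**C.2.** On $\mathcal X$, the law of $X_t$ has a density between $1/M$ and $M$. It may also put mass outside $\mathcal X$. The known measurable weight vanishes outside $\mathcal X$ and satisfies $0\le w\le M$ and $\int w\ge1/M$.

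**C.3.** On $\mathcal X$, $\|m\|_{s_m}\le M$, $\|\sigma\|_{s_\sigma}\le M$ and $\sigma\ge1/M$.

**C.4.** The error is independent of $X_t$, with $E\epsilon=0$, $E|\epsilon|=1$ and $E|\epsilon|^r\le M$. Its density satisfies $f\le M$ and $|f(z)-f(z')|\le M|z-z'|^\alpha$.

**C.5.** For all real $v$, both $|F(q+v)-\tau|$ and $|E[w\{F((\xi+v)/\sigma)-\tau\}]|$ are at least $\min\{|v|,1\}/M$.

**C.6.** The constant $\kappa\in(0,1/20]$ satisfies $(1-4\kappa)(2+2\alpha)s^*>d$ and $(1-4\kappa)(2+2\bar\alpha)s>d$.

The condition $E|\epsilon|=1$ is a normalization and does not affect $H$. Under (3), every sufficiently small $\kappa$ satisfies C.6.

### A.2 Proofs

In the proofs of Lemmas 1–4 and Theorems 1 and 2, all constants and order terms depend only on $d$, $\tau$ and the constants in the assumptions. This gives the stated uniformity. We take $n$ large, and abbreviate "with probability approaching one" to w.p.a.1. Let $P$ be the law of $(X,Y)$ given $X\in\mathcal X$.

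Apply the definition of $\beta(k_T)$ once for each thinned observation. The joint law of these observations and the evaluation sample is then within total variation $T\beta(k_T)\to0$ of the law under which they are all independent. We work under the latter law. There are of order $T^{1-2\kappa/3}$ thinned observations, so w.p.a.1 at least $9n$ of them fall in $\mathcal X$. We may therefore treat the training samples as independent i.i.d. samples from $P$. Each step is analyzed conditionally on the earlier samples.

We use the relations

$$n^{-1/2}\log n\ll\delta^2\ll\sqrt\nu\le\delta_*\le\delta,\qquad \delta^3\le\nu,\qquad \nu\log^2n\ll T^{-1/2},$$

$$n^{-s_m/(2s_m+d)}\log n\ll\delta_m,\qquad n^{-s_\sigma/(2s_\sigma+d)}\log n\ll\delta_\sigma.$$

The first line follows from the definitions. The second follows from C.6, because $K\ge2$ and $d/s'<(1-4\kappa)K$ imply $(1+2\kappa)(2+d/s')<2+K$.

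Finally, put

$$\mu=m-\tilde m,\qquad \varsigma=\sigma-\tilde\sigma,\qquad \Delta_z=-\frac{\mu+z\varsigma}\sigma,$$

so that $\tilde m+z\tilde\sigma=m+(z+\Delta_z)\sigma$.

Four lemmas precede the proofs of the theorems. The first records standard properties of series fits.

**Lemma 1.** *Let $(X_i,R_i)$, $i\le n$, be i.i.d., with $X_i$ distributed as under $P$ and $E[|R|^r\mid X]\le C$. Suppose $\bar g=E[R\mid X=\cdot]$ is uniformly within $b$ of a function with bounded norm $\|\cdot\|_{s'}$, where $s'\le s^*$.*

*(a) Suppose $nh^d\ge n^c$ for a fixed $c>0$. On a design event of probability $1-O(n^{-2})$, the series fit of side $h$ equals $\bar g+O(h^{s'}+b)+\zeta$. Given the design, for every cube $B$ and every fixed function $v$,*

$$E\sup_B|\zeta|^r\le C(nh^d)^{-r/2},\qquad E\{P(v\zeta)\}^2\le C\,Pv^2/n.$$

*(b) W.p.a.1, the median fit with exponent $s'$ is uniformly within $C(n^{-s'/(2s'+d)}\log n+b)$ of $\bar g$.*

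**Proof of Lemma 1:** On each cube use rescaled monomials. Their Gram matrix, divided by $nh^d$, has an expectation with eigenvalues bounded away from zero and infinity. By Bernstein's inequality and a union bound, the same holds for all the sample matrices with the stated probability.

Each cube then contains $O(nh^d)$ points, and the fit is $\sum_iW_i(x)R_i$. The weights reproduce polynomials, are $O(1/(nh^d))$, and vanish unless $x$ lies in the cube $B_i$ of $X_i$. Taylor's theorem gives the bias. The Marcinkiewicz–Zygmund inequality, applied to the fitted coefficients, gives the first moment bound. For the second,

$$E\{P(v\zeta)\}^2\le C\sum_i\{P(vW_i)\}^2\le C\sum_i(nh^d)^{-2}h^dP(v^21_{B_i})\le CPv^2/n.$$

For (b), each group satisfies the asserted bound on a given cube with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups do so except with probability $e^{-(\log^2n)/8}$. A union bound over the cubes finishes the proof. ∎

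**Lemma 2.** *W.p.a.1, step (ii) is feasible and the following hold.*

*(a) $\|\mu\|_\infty\le C\delta_m$, $\|\varsigma\|_\infty\le C\delta_\sigma$, $\|\tilde m\|_s+\|\tilde\sigma\|_s\le C$, and $E[V\mid X]=\varsigma+O(\delta^2)$.*

*(b) $|P\Delta_z|\le C(1+|z|)\delta^2$ for all $z$.*

*(c) $|P\psi-Q\psi|\le2|B|u^\gamma n^{-1/2}\log^2n$ for every test function. Under $Q$, the variable $U/\tilde\sigma$ is independent of $X$ and has a density bounded by $2M$.*

**Proof of Lemma 2:** All statements in this proof hold w.p.a.1. Lemma 1 gives $\|\bar m-m\|_\infty\le\delta_m/2$, and hence $\bar p=F(0)+O(\delta)$. The function $z\mapsto2E\rho_{\bar p}(\epsilon-z)$ equals $1$ at zero. Its derivative is Lipschitz and equals $2(F(0)-\bar p)$ there. Therefore $E[S\mid X]=\sigma+O(\delta^2)$, and Lemma 1 gives $\|\bar\sigma-\sigma\|_\infty\le\delta_\sigma/2$.

Every test function satisfies $0\le\psi\le u$ and $P\psi^2\le Cu^3|B|$. For a fixed cube, it is Lipschitz in the finite-dimensional parameter $(u,p_1,p_2)$. The family therefore has a uniform $n^{-3}$-net of size polynomial in $n$. Bernstein's inequality gives, simultaneously over the family,

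$$|(\mathbb P_4-P)\psi|\le C\Big(\sqrt{u^3|B|\log n/n}+u\log n/n\Big)\le C|B|u^\gamma n^{-1/2}\log n.$$

The last step uses $|B|\asymp u^{3-2\gamma}$ and $u^{2-\gamma}\ge n^{-1/2}$.

Thus $P$ satisfies (4) with half the tolerances. In particular, $Q$ can be chosen measurably from a fixed countable set that is dense in the uniform norms of mean and scale and in total variation. The triangle inequality gives the first part of (c).

The two averages over sample 5 equal $P[(m-m_Q)/\sigma_Q]+O(\delta^2)$ and $P[\sigma/\sigma_Q]+O(\delta^2)$. They are therefore $O(\delta_m)$ and $1+O(\delta_\sigma)$. This proves (a). It also proves the second part of (c), since recentering changes the error under $Q$ by a fixed affine map.

The same expansions show that $P[\mu/\sigma_Q]$ and $P[\varsigma/\sigma_Q]$ are $O(\delta^2)$. Replacing $\sigma_Q$ by $\sigma$ costs $O(\delta^2)$, which proves (b). ∎

The next lemma uses three facts from approximation theory (DeVore and Lorentz, 1993, Chapters 2 and 6). For a continuous $g$ on a compact interval $I$, let $\Omega_j(g,v)$ be the largest absolute $j$-th difference within $I$ with step at most $v$.

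- For positive integers $k$, $\Omega_3(g,kv)\le k^3\Omega_3(g,v)$.
- Some quadratic is within $C\Omega_3(g,|I|)$ of $g$ on $I$ (Whitney's theorem).
- $\Omega_1(g,v)\le Cv\{\int_v^{|I|}\Omega_3(g,y)y^{-2}dy+\|g\|_\infty/|I|\}$ (Marchaud's inequality).

Put $R_\theta=\|\Delta_\theta\|_\infty+\delta_*$.

**Lemma 3.** *Fix $C_0\ge1$. On the event of Lemma 2, for every $|\theta|\le C_0$, the function $L$ is within $C\nu$ of a quadratic on $[\theta-C_0R_\theta,\theta+C_0R_\theta]$.*

**Proof of Lemma 3:** Let $b=\|\Delta_\theta\|_\infty\le C\delta$. If $\alpha\ge1/2$ or $b\le\delta_*$, then $R_\theta\le C\delta_*$, and Taylor's theorem gives the error $C\delta_*^{2+\alpha}=C\nu$.

Assume from now on that $\alpha<1/2$ and $b>\delta_*$. Then $\delta\le n^{-1/5}$, and C.6 gives $(3-2\gamma)s>d$. Hence the side $h$ of the cubes in $\mathcal B(u)$ satisfies $h^s=o(u)$, uniformly in $u\le b$.

*Step 1: Notation.* Let $\tilde L$ be the analogue of $L$ for $U/\tilde\sigma$ under $Q$. Define

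$$K_u(z)=L(z+u)-2L(z)+L(z-u)=E(u-|\epsilon-z|)_+,\qquad G_u(z)=K_u(z+u)-K_u(z),$$

and define $\tilde K_u,\tilde G_u$ from $\tilde L$. All four are bounded by $2Mu^2$ in absolute value. The function $G_u$ is a third difference of $L$.

Put $\tilde\Delta_z=-(\sigma/\tilde\sigma)\Delta_z$, so that $m+z\sigma=\tilde m+(z+\tilde\Delta_z)\tilde\sigma$. For bounded $z$, both $\Delta_z$ and $\tilde\Delta_z$ have bounded norm $\|\cdot\|_s$, and both are $C\delta$-Lipschitz in $z$.

By Lemma 2(b), $P\Delta_\theta=o(b)$. So the continuous function $\Delta_\theta$ takes a value of modulus $b$ and a value that is $o(b)$. It follows that, for $|z-\theta|\le2b\log^2n$,

$$\text{the ranges of }\Delta_z\text{ and }\tilde\Delta_z\text{ are intervals in }[-2b,2b]\text{ of length at least }b/2. \tag{A.1}$$

Define

$$A=\sup_{z\in\mathbb R,\ 0<v\le b/10}\max\{|G_v(z)|,|\tilde G_v(z)|\}\;v^{-\gamma}\exp\Big(-\frac{|z-\theta|}{b\log n}\Big).$$

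It suffices to show that $A\le n^{-1/2}\log^3n$. Indeed, on the interval of the lemma this gives $\Omega_3(L,b/10)\le Cb^\gamma n^{-1/2}\log^3n\le\nu$. Since $R_\theta\le2b$, the first two facts above then prove the lemma.

Suppose instead that $A>n^{-1/2}\log^3n$. The bound $2Mv^2$ shows that the supremum is attained at a point $(z_0,u)$ with $u^{2-\gamma}\ge n^{-1/2}$ and $|z_0-\theta|\le b\log^2n$. Everything used below is symmetric in $P$ and $Q$, so we may assume it is attained by $G$. We also assume that $A_0:=G_u(z_0)$ is positive. Otherwise replace $G$ and $\tilde G$ by their negatives. Then $A_0\ge u^\gamma n^{-1/2}\log^3n$, and

$$\max\{|G_v(z)|,|\tilde G_v(z)|\}\le(1+o(1))A_0(v/u)^\gamma\qquad(|z-z_0|\le10b,\ v\le b/10). \tag{A.2}$$

On an interval of length $4u$, subtract Whitney's quadratic from $L$ or $\tilde L$ and apply Marchaud's inequality to the remainder. The second difference of a quadratic is constant, so

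$$|K_u(z)-K_u(z')|+|\tilde K_u(z)-\tilde K_u(z')|\le CA_0(|z-z'|/u)^\gamma \tag{A.3}$$

whenever $|z-z_0|\le6b$ and $|z-z'|\le u$.

*Step 2: What the tests imply.* Fix $|z-z_0|\le3b$ and $B\in\mathcal B(u)$. Write $P_B,Q_B$ for the laws given $X\in B$. Let $\psi$ be the test function in which $p_1,p_2$ are Taylor polynomials of $m+z\sigma$ and $\sigma$ on $B$. Their errors are $O(h^s)=o(u)$. For $X\in B$,

$$E_P[\psi\mid X]=\frac\sigma{p_2}K_{up_2/\sigma}\Big(\frac{p_1-m}\sigma\Big)=K_u(z+o(u))+O(u^2\delta).$$

Here we used $\sigma/p_2=1+O(\delta)$ and $|\partial_uK_u|\le Cu$. In the same way,

$$E_Q[\psi\mid X]=\tilde K_u(z+\tilde\Delta_z(X)+o(u))+O(u^2\delta).$$

Since $u^{2-\gamma}\delta\le C\delta^{3-\gamma}=o(n^{-1/2})$, we have $u^2\delta=o(A_0)$.

Apply Lemma 2(c) to $\psi$ and to $u^21_B$. Because $Q_B\psi\le Cu^2$, we get $P_B\psi-Q_B\psi=O(u^\gamma n^{-1/2}\log^2n)=o(A_0)$. Together with (A.3), this proves the first identity below. The second follows by exchanging $P$ and $Q$.

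$$K_u(z)=Q_B\tilde K_u(z+\tilde\Delta_z)+o(A_0),\qquad \tilde K_u(z)=P_BK_u(z+\Delta_z)+o(A_0). \tag{A.4}$$

*Step 3: The case $u>b/20$.* We first check that $\Delta_{z_0}$ varies by $o(u)$ on each cube. For $s\le1$ its variation is $O(h^s)$. For $s>1$, its Taylor polynomial at any point is $O(b)$ on a cube of side $b^{1/s}$ in $\mathcal X$ containing that point. Equivalence of norms on polynomials then bounds its gradient by $Cb^{1-1/s}$. Its variation on $B$ is thus at most $Cb(h^s/b)^{1/s}=o(u)$.

By (A.1), there are $x,x'$ with $\Delta_{z_0}(x')-\Delta_{z_0}(x)=u$. Put $z=z_0-\Delta_{z_0}(x)$, and note that $\Delta_z=\Delta_{z_0}+o(u)$. Apply the second identity in (A.4) to the cubes containing $x$ and $x'$. With (A.3), it gives

$$K_u(z_0)+o(A_0)=\tilde K_u(z)=K_u(z_0+u)+o(A_0).$$

This contradicts $G_u(z_0)=A_0$.

*Step 4: The case $u\le b/20$.* Put $g=z_0+\tilde\Delta_{z_0}$. Subtract the first identity in (A.4) at $z_0$ from the same identity at $z_0+u$. Since $\tilde\Delta_{z_0+u}=\tilde\Delta_{z_0}+o(u)$, we obtain $Q_B\tilde G_u(g)=A_0+o(A_0)$. By (A.2), $\tilde G_u(g)\le(1+o(1))A_0$ everywhere. Markov's inequality and the bounds on the design density give

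$$|\{x\in B:\tilde G_u(g(x))\le A_0/2\}|=o(|B|)\quad\text{uniformly in }B\in\mathcal B(u). \tag{A.5}$$

We now find a cube that violates (A.5). Call $z$ *low* if $\tilde G_u(z)\le A_0/4$. Third differences satisfy

$$\tilde G_{2u}(z)=\tilde G_u(z-u)+3\tilde G_u(z)+3\tilde G_u(z+u)+\tilde G_u(z+2u).$$

By (A.2), the left side is at most $(1+o(1))2^\gamma A_0<2A_0$. Hence every closed interval of length $3u$ in $[z_0-3b,z_0+3b]$ contains a low point. By (A.3), there is a constant $c_1\in(0,1/2)$ such that $\tilde G_u\le A_0/2$ within distance $2c_1u$ of these low points.

By (A.1), $g(x_0)$ is low for some $x_0$. Let $B$ contain $x_0$, and let $p$ be the Taylor polynomial of $g$ at $x_0$. Then $|p-g|\le c_1u$ on $B$. It suffices to show that $p$ is within $c_1u$ of a low point on a fixed fraction of $B$. Rescale $B$ to the unit cube, and let $p_*=\max_j\sup|\partial_jp|$. By equivalence of norms, the second derivatives of $p$ are $O(p_*)$. So there is a subcube of fixed side $c_2$ on which $|\partial_jp|\ge p_*/2$ for some $j$.

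- If $p_*\le20u/c_2$, then $|p-p(x_0)|\le c_1u$ on a neighborhood of $x_0$ that fills a fixed fraction of the cube.
- If $p_*>20u/c_2$, then $p$ maps each segment across the subcube in direction $j$ monotonically onto an interval of length at least $c_2p_*/2\ge10u$. A fixed fraction of this interval lies within $c_1u$ of a low point. Since $|\partial_jp|\le p_*$, the preimage has length bounded below. Fubini's theorem gives a fixed fraction of the cube.

Both alternatives contradict (A.5). Hence $A\le n^{-1/2}\log^3n$. ∎

**Lemma 4.** *Fix $C_0\ge1$. W.p.a.1, for all $|\theta|\le C_0$ and $|v|\le C_0R_\theta$,*

$$\big|L(\theta+v)-L(\theta)-\hat\ell(\theta)v-\tfrac12\hat\lambda(\theta)v^2\big|\le2\nu\log n, \tag{A.6}$$

$$\big|L'(\theta+v)-\hat\ell(\theta)-\hat\lambda(\theta)v\big|\le C\sqrt\nu\log n. \tag{A.7}$$

*Moreover, $|\hat q-q|+|\hat\xi-\xi|\le C\sqrt\nu\log n$ w.p.a.1.*

**Proof of Lemma 4:** Let $L(\theta)+\ell v+\lambda v^2/2$ interpolate $L(\theta+v)$ at $v=0,\pm(C_0+1)R_\theta$. Then $|\ell|\le1$ and $0\le\lambda\le M$. Interpolation at three equally spaced points has bounded operator norm. By Lemma 3, the error on this interval is therefore $O(\nu)$.

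By the Dvoretzky–Kiefer–Wolfowitz inequality, w.p.a.1 the almost everywhere derivative of $\hat L$ is $PL'(z+\Delta_z)+O(\delta^2)$, uniformly in $z$. Also $\Delta_z=\Delta_\theta+O(\delta^2)$ for $|z-\theta|\le C_0R_\theta$. Integration gives, for $|v|\le C_0R_\theta$,

$$\begin{aligned}\hat L(\theta+v)-\hat L(\theta)&=P[L(\theta+v+\Delta_\theta)-L(\theta+\Delta_\theta)]+O(\delta^3)\\&=\ell v+\tfrac12\lambda v^2+\lambda vP\Delta_\theta+O(\nu).\end{aligned}$$

By Lemma 2(b), $vP\Delta_\theta=O(\nu)$. Thus $(\ell,\lambda)$ satisfies (5) on $|v|\le C_0R_\theta$, and so does the chosen pair. On this interval the increments of $\hat L$ and $L$ differ by $O(\nu)$, which proves (A.6).

The function inside the absolute value in (A.6) has an $M$-Lipschitz derivative. A difference quotient with step $\sqrt\nu\le R_\theta$, taken toward the center of the interval, gives (A.7).

Next, for bounded $y$ and $\theta=y/\tilde\sigma(x)$,

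$$\frac y{\sigma(x)}-\theta=-\frac{\theta\varsigma(x)}{\sigma(x)}=\Delta_\theta(x)+\frac{\mu(x)}{\sigma(x)}=O(R_\theta). \tag{A.8}$$

The last equality holds because at least one of $\mu$ and $\varsigma$ is $O(\delta_*)$.

Markov's inequality shows that $q$ and $\xi$ lie within the range of the grid in step (iv). By (A.7) with $v=0$, we have $|L'(\hat q)|\le C\sqrt\nu\log n$. Assumption C.5 then bounds $\hat q-q$.

By (A.7), (A.8) and Lemma 2(a), the average in (6) has conditional mean $P[wL'(y/\sigma)]+O(\sqrt\nu\log n)$. Its variance is $O(1/n)$, and the grid has $O(\nu^{-1/2})$ points. The probability that some average deviates from its mean by more than $\sqrt\nu$ is therefore $O(n^{-1}\nu^{-3/2})=o(1)$. Comparison with the grid point nearest to $\xi$ gives $|P[wL'(\hat\xi/\sigma)]|\le C\sqrt\nu\log n$, and C.5 bounds $\hat\xi-\xi$. ∎

We prove Theorem 2 first, since Theorem 1 follows from its proof.

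**Proof of Theorem 2:** We begin with the means of $\hat\Psi_N$ and $\hat\Psi_D$ given the training samples. Put $\bar g_z=E[U_z\mid X]=\mu+z\varsigma+O(\delta^2)$. For bounded $z,z'$, which may depend on $X$,

$$E[\Pi(z,z')\mid X]=\bar g_z\bar g_{z'}-(\hat g_{8,z}-\bar g_z)(\hat g_{9,z'}-\bar g_{z'}).$$

The first product is $(\mu+z\varsigma)(\mu+z'\varsigma)+O(\delta^3)$.

The second contributes finitely many terms $P[v\,d_8d_9]$. Here $v$ is bounded and determined by samples 1–7, and $d_8,d_9$ are the errors of two independent series fits. Their side satisfies $nh^d\asymp n^{2\kappa}$. It also satisfies $h^{2s}\le C\nu$, because $4(1-4\kappa)s>d$. By Lemma 1(a), each error consists of a bias $O(\sqrt\nu)$ and a centered part with $L^2$ norm $O_p(n^{-\kappa})$. The product of the biases is $O(\nu)$. Each other product is $O_p(n^{-1/2-\kappa})$, by the last bound in Lemma 1(a) applied conditionally on the other sample. Hence these terms are $O_p(\nu)$.

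For $\theta=\hat q$, (A.6) gives

$$E[\rho_\tau(U-\theta\tilde\sigma)\mid X]=\sigma L(\theta+\Delta_\theta)=\sigma L(\theta)-\hat\ell(\theta)(\mu+\theta\varsigma)+\frac{\hat\lambda(\theta)}{2\sigma}(\mu+\theta\varsigma)^2+O(\nu\log n).$$

The corrections in $\hat\Psi_N$ cancel the second and third terms. Replacing $\tilde\sigma$ by $\sigma$ in the denominator costs $O(\delta^3)$. The error in $E[V\mid X]$ costs $O(\delta^2|\hat\ell(\hat q)|)=O(\nu\log n)$, since $\hat\ell(\hat q)=O(\sqrt\nu\log n)$. Because $L'(q)=0$,

$$E\hat\Psi_N=L(\hat q)E[w\sigma]+O_p(\nu\log n)=N+O_p(\nu\log^2n).$$

For the restricted loss, take $\theta=\hat\theta(X)$. Apply (A.6) at $v=\Delta_\theta$ and at $v=-\theta\varsigma/\sigma$. The second value is permitted by (A.8). Subtraction gives

$$\sigma L(\hat\xi/\sigma)-E[\rho_\tau(U-\hat\xi)\mid X]=\hat\ell(\theta)\mu-\frac{\hat\lambda(\theta)}{2\sigma}\mu(\mu+2\theta\varsigma)+O(\nu\log n).$$

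Since $E[U\mid X]=\mu$ exactly, the corrections in $\hat\Psi_D$ supply the right side up to the errors already bounded. The function $y\mapsto E[w\sigma L(y/\sigma)]$ has a Lipschitz derivative that vanishes at $\xi$. Hence

$$E\hat\Psi_D=D+O_p(\nu\log^2n).$$

Both biases are $o_p(T^{-1/2})$.

Now let $\Psi_N=w\rho_\tau(Y-m-q\sigma)$ and $\Psi_D=w[\rho_\tau(Y-m-\xi)+L'(\xi/\sigma)(Y-m)]$. By Lemmas 2 and 4, the estimates $\tilde m,\tilde\sigma,\hat q,\hat\xi$ are uniformly consistent, $\hat\ell(\hat q)\to0$, and $\hat\ell(\hat\theta)-L'(\xi/\sigma)\to0$ uniformly on $\mathcal X$, in probability. Lemma 1(a) and the independence of samples 8 and 9 show that the two $\Pi$ terms are $o_p(1)$ in $L^r(P)$. Therefore

$$\|\hat\Psi_N-\Psi_N\|_{L^r}+\|\hat\Psi_D-\Psi_D\|_{L^r}=o_p(1).$$

For a fixed function $\phi$ of one observation, Davydov's inequality bounds its covariance at lag $k$ by $C\beta(k)^{1-2/r}\|\phi\|_{L^r}^2$. These bounds are summable by C.1. Thus a sum of $k$ consecutive terms has variance at most $Ck\|\phi\|_{L^r}^2$.

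Apply this bound conditionally on the training samples. It shows that $\hat N$ and $\hat D$ equal the evaluation averages of $\Psi_N$ and $\Psi_D$ up to $o_p(T^{-1/2})$. This statement involves only the thinned and evaluation observations, so it also holds under the original law. Only $o(T)$ observations lie outside the evaluation sample. By the same variance bound, the evaluation averages may be replaced by averages over all $T$ observations.

Finally, $D\ge N\ge c>0$ by C.2–C.4. Hence

$$\hat H-H=\frac ND\Big(\frac{\hat D-D}D-\frac{\hat N-N}N\Big)+O_p(T^{-1}),$$

which is (7). ∎

**Proof of Theorem 1:** The expansion of $\hat N$ is unchanged. The derivative of $\mathbb P_7[w\rho_\tau(Y-y)]$ is monotone in $y$. Chebyshev's inequality and C.5 therefore give $\hat y=m+\xi+O_p(n^{-1/2})$. The new $\hat\Psi_D$ has mean $D+O_p(1/n)$ and converges in $L^r$ to $w\rho_\tau(Y-m-\xi)$. The rest of the preceding proof applies. ∎

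**Proof of Proposition 1:** Neither $H$, $\xi$ nor the law of $\bar e_t-\bar u_t$ depends on $\vartheta$. Since $\tau\ne1/2$, we have $\xi\ne0$ under either definition, and so $E[wg^2]>0$. Gaussian integration by parts shows that the covariance of $(1-H)(\bar e_t-\bar u_t)$ with the score for $\vartheta$ is

$$-(1-H)E[wg^2]/D\ne0.$$

Suppose an estimator $\check H$ has the stated expansion, and let $\pi_T(\vartheta)=\Pr_\vartheta(\check H\le H)$. For each $\vartheta\in[0,1]$, we have $\pi_T(\vartheta)\to1/2$. By Le Cam's third lemma, $\pi_T(\vartheta+T^{-1/2})$ tends to a constant other than $1/2$.

As in Bahadur (1964), integrate both sequences over $[0,1]$. The integrals differ by at most $2T^{-1/2}$, but by dominated convergence they have different limits. This is a contradiction. ∎

**Proof of Theorem 3:** Notation from the estimator is no longer in force. We may assume $c<1/2$. It suffices to construct two priors on $\mathcal P$ with two properties. The induced laws of the data must have total variation distance tending to zero. Under the two priors, $H$ must lie w.p.a.1 in two sets at distance more than $2T^{-c}$.

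The measure is unchanged when $\sigma$ is multiplied and $\epsilon$ is divided by a constant. In our constructions $E|\epsilon|$ stays bounded away from zero and infinity, so we ignore its normalization.

For an exponent $s'$ and a small $\iota>0$, put

$$\omega=T^\iota,\qquad 1/h=\lceil T^{1/(2s'+d)}\rceil,\qquad \delta=h^{s'}\omega^{-3},\qquad k=2Th^d,\qquad J=\lceil2/\iota\rceil.$$

Then $k\delta^2\le2\omega^{-6}$ and $\delta\omega h^{d/2}=o(T^{-1/2})$. Call the cubes of side $h$ cells. W.p.a.1, every cell contains at most $k$ design points. In the total variation bounds we condition on such a design.

For $\alpha\ge1/2$, the second term in (8) is the minimum. So it is enough to treat the second term for all $\alpha$, and the first term for $\alpha<1/2$.

**Part I: The second term in (8).** Take $s'=s$. Let $\mathcal A_z(y)=y+z$ if $s_m<s_\sigma$, and $\mathcal A_z(y)=e^zy$ otherwise. For the subclass $m=0$, take $s'=s_\sigma$ and $\mathcal A_z(y)=e^zy$.

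*Construction.* Let $\eta\sim N(0,1)$. Choose an independent, centered, two-valued $W$ such that $\epsilon=\mathcal A_\eta(W)$ satisfies $\Pr(\epsilon\le0)\ne\tau$. The density $f_0$ of $\epsilon$ is bounded and Lipschitz, and it is smooth and positive away from zero. Its quantile $q$ is not zero. Let $L_0$ be its expected check loss.

Fix a smooth, even, compactly supported $\chi$ with $0\le\chi\le\chi(0)=1$. Define a function $\Gamma$, supported near $q$, by

$$\Gamma(\mathcal A_z(q))=\Gamma_0\,\chi(z/\delta)\cos(\omega z/\delta),\qquad \Gamma_0=\delta^{2+\bar\alpha}\omega^{-3}.$$

Put $f_\pm=f_0\pm\Gamma''$. Since $|\Gamma''|\le C\delta^{\bar\alpha}$ and $|\Gamma'''|\le C\delta^{\bar\alpha-1}$, these are centered densities with bounded $\bar\alpha$-Hölder norms. Their loss functions are $L_0\pm\Gamma$. Both have $\tau$-th quantile $q$, because $\Gamma'(q)=0$.

Let $\{\varphi_j\}$ be a smooth nonnegative partition of unity indexed by the vertices of the cells. We take rescaled translates of one function, with $\varphi_j$ supported in the cells having vertex $j$. Let $g=\sum_j\vartheta_j\varphi_j$, with independent $\vartheta_j\sim N(0,\delta^2)$. Set

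$$Y=\sigma_0(X)\mathcal A_{g(X)}(\epsilon),\qquad \sigma_0(x)=1+x_1,\qquad \epsilon\sim f_\pm.$$

Thus $(m,\sigma)$ is $(\sigma_0g,\sigma_0)$ or $(0,\sigma_0e^g)$.

The two priors condition on $|\vartheta_j|\le\delta\omega$ for all $j$. This changes them by $o(1)$ in total variation and ensures $\|g\|_{s'}\to0$. The quantile $\xi$ stays away from zero, because $\Pr(\epsilon\le0)$ is fixed and differs from $\tau$. Since $f_\pm\ge f_0/2$, Assumptions C.2–C.5 hold for large $M$.

*Separation.* For a given $g$, $N_+-N_-=2\Gamma_0\int\sigma$. If $\Gamma(y/\sigma(x))\ne0$, then $\sigma_0(x)=(1+o(1))y/q$. This confines $x$ to a set of measure $o(1)$, uniformly in $y$. Hence $|D_+-D_-|=o(\Gamma_0)$, and $H_--H_+$ is at least a constant multiple of $\Gamma_0$.

Each $H_\pm$ is Lipschitz in $g$ for the $L^1$ norm. By the Efron–Stein inequality, its prior standard deviation is $O(\delta\omega h^{d/2})=o(T^{-1/2})$. For small $\iota$ we have $\Gamma_0\gg T^{-c}$, which gives the separation.

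*Total variation.* We use the unconditioned Gaussian prior and reveal $W_i$ and $Z_i=g(X_i)+\eta_i$, which determine $Y_i$. Let $E_0$ refer to the joint law of coefficients and data under $f_0$. Put $\zeta_i=(\Gamma''/f_0)(\epsilon_i)$. We realize the two hypotheses by the likelihood ratios

$$\prod_B\Lambda_B^\pm,\qquad \Lambda_B^\pm=\prod_{i:X_i\in B}(1\pm\zeta_i),$$

where $B$ runs over the cells. Under $E_0$ the $\zeta_i$ are i.i.d. and centered, with $|\zeta_i|\le C\delta^{1/2}$ and $E_0\zeta_i^2\le C\delta^{1+2\bar\alpha}\le C\delta^2$.

Let $R_B^\pm=1+\omega(\Lambda_B^\pm-1)\ge-\omega$. We have $\log\Lambda_B^\pm\ge\sum(\pm\zeta_i-\zeta_i^2)$. Bernstein's inequality therefore bounds the probability that $R_B^\pm<0$ by $e^{-\sqrt\omega/C}$. Hence

$$E_0|R_B^\pm|\le1+T^{-2}. \tag{A.9}$$

Mark each cell independently with probability $1/\omega$. Then $\prod_B\Lambda_B^\pm$ is the average, over markings, of the product of $R_B^\pm$ over marked cells. It suffices to show that the average over markings of

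$$E_0\Big|E_0\Big[\prod_{B\text{ marked}}R_B^+-\prod_{B\text{ marked}}R_B^-\ \Big|\ \text{data}\Big]\Big| \tag{A.10}$$

tends to zero. By (A.9), this quantity never exceeds $4$.

Join marked cells that share a vertex, and call the connected components clusters. The probability of a cluster with more than $J$ cells is $O(h^{-d}\omega^{-J-1})=o(1)$. Fix a marking with no such cluster. For a cluster $\mathcal C$, let $I_{\mathcal C}$ be its set of vertices and $R_{\mathcal C}^\pm=\prod_{B\in\mathcal C}R_B^\pm$. The sets $I_{\mathcal C}$ are disjoint and have at most $2^dJ$ elements.

Under $E_0$, the posterior of $\vartheta$ is Gaussian. Its precision matrix has norm at most $\delta^{-2}+2^dk\le2\delta^{-2}$. On an extended probability space we can thus write $\vartheta=\vartheta'+\vartheta''$, where $\vartheta''$ has i.i.d. $N(0,\delta^2/2)$ entries and is independent of the data and $\vartheta'$.

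Let $V_{\mathcal C}$ be the average of $\vartheta''_j$ over $I_{\mathcal C}$. Let $\mathcal G$ be generated by the data, $\vartheta'$, and the component of $\vartheta''$ orthogonal to the indicator vectors of all the $I_{\mathcal C}$. Given $\mathcal G$, the variables $V_{\mathcal C}/\delta$ are independent normals with variances in $[2^{-d-1}/J,1/2]$. For $X_i$ in $\mathcal C$, the sum $\eta_i+V_{\mathcal C}$ is $\mathcal G$-measurable. Hence the $R_{\mathcal C}^\pm$ of different clusters are conditionally independent.

Expand $R_{\mathcal C}^+-R_{\mathcal C}^-$ into products $\prod_{i\in I}\zeta_i$ over sets $I$ of observations in $\mathcal C$. Only odd $|I|$ occur, and the coefficients are at most $2\omega^J$. Let $\Xi_{\mathcal C}$ be the part with $|I|>J_1$. By orthogonality, for a large fixed $J_1$,

$$E_0\Xi_{\mathcal C}^2\le4\omega^{2J}\sum_{j>J_1}(CJk\delta^2)^j\le T^{-4}.$$

Consider the remaining terms. Given $\mathcal G$, each $\zeta_i$ is the real part of $e^{\mathrm i\omega V_{\mathcal C}/\delta}$ times a smooth function of $V_{\mathcal C}/\delta$, whose derivatives of each order are bounded uniformly. In a product of an odd number of such factors, every frequency is a nonzero multiple of $\omega$. Repeated integration by parts against the normal density shows that its conditional mean is smaller than any fixed power of $1/T$. There are only polynomially many products with $|I|\le J_1$. Therefore

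$$|E_0[R_{\mathcal C}^+-R_{\mathcal C}^-\mid\mathcal G]|\le T^{-2}+E_0[|\Xi_{\mathcal C}|\mid\mathcal G].$$

Conditioning on $\mathcal G$ in (A.10) can only increase it. Telescope the difference of products over the clusters. Conditional independence, followed by the unconditional independence of the $\epsilon_i$, bounds (A.10) by

$$\sum_{\mathcal C}(T^{-2}+E_0|\Xi_{\mathcal C}|)\prod_{\mathcal C'\ne\mathcal C}\max_\pm E_0|R_{\mathcal C'}^\pm|=O(1/T).$$

This completes Part I, including the assertion for $m=0$.

**Part II: The first term in (8), with $\alpha<1/2$.** Take $s'=s^*$, $b=\delta/\log T$ and $p=b^{1+\alpha}$. For small $\iota$, we have $p\delta\gg T^{-c}$.

*Construction.* Let $W_0$ have a smooth compactly supported density that is positive at zero, with $\Pr(W_0\le0)=\tau$ and $EW_0\ne0$. Let $W$ be distributed as $W_0$ with probability $1-p$, and as $bW_0$ with probability $p$. With an independent $\eta\sim N(0,1)$, put

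$$\epsilon=q+We^\eta,\qquad q=-E[We^\eta].$$

Then $E\epsilon=0$ and $F(q)=\tau$, and $q$ stays away from zero. The density $f_1$ of $W_0e^\eta$ is bounded, Lipschitz and positive at zero. Hence $f(q+v)=(1-p)f_1(v)+b^\alpha f_1(v/b)$ has bounded $\alpha$-Hölder norm and is bounded below near $q$. With $\lambda=(1-p)f_1(0)$,

$$L(q+v)=L(q)+\tfrac12\lambda v^2+p\rho_\tau(-v)+O(|v|^3+pb),\qquad L'(q+v)=\lambda v+O(v^2+p). \tag{A.11}$$

We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Since $|x|$ is not a polynomial, there are symmetric laws $\pi_\pm$ on $[-1,1]$ with the same first $J$ moments and different mean absolute values. Let $\varphi_B$ be a fixed nonnegative smooth bump rescaled into the cell $B$. Put $g=\delta\sum_B\vartheta_B\varphi_B$, with the $\vartheta_B$ i.i.d. from $\pi_\pm$, and set

$$Y=q+e^{g(X)}(\epsilon-q).$$

Then $\sigma=e^g$ and $m=q(1-e^g)$. Since $\|g\|_{s^*}\to0$ and $\xi-q\to0$, Assumptions C.2–C.5 hold for large $M$.

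*Total variation.* Reveal $W_i$ and $g(X_i)+\eta_i$. In each cell, a sufficient statistic is $N(a_B\vartheta_B,1)$ with $a_B^2\le Ck\delta^2$. Expand the normal density to order $J$ in $L^1$. Because the moments agree, the total variation distance is $O(h^{-d}(k\delta^2)^{(J+1)/2})=o(1)$.

*Separation.* Under either prior, $\int g$, $\int|g|$ and $\int g^2$ differ from their means by $O_p(\delta h^{d/2})=o_p(T^{-1/2})$. The mean of $\int g$ is zero.

By (A.11), the convex function $y\mapsto\int e^gL(ye^{-g})$ has derivative $O_p(p)$ at $q$. Its second derivative is bounded below near $q$. So its minimum $D$ differs from its value at $q$ by $O_p(p^2)$. Also $N=L(q)\int e^g$, and $p^2+pb+\delta^3=o(p\delta)$. Using (A.11) once more,

$$H=\frac1{2L(q)}\Big(\lambda q^2\int g^2+p|q|\int|g|\Big)+o_p(p\delta).$$

The two priors give the same mean to $\int g^2$. Their means of $\int|g|$ differ by a fixed nonzero multiple of $\delta$. The separation is therefore of order $p\delta\gg T^{-c}$. ∎

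## References

Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics*, 35.

Compton, S., and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

DeVore, R. A., and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Hall, P., and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15.

Jirak, M., Meister, A., and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics*, 42.

Koenker, R., and Machado, J. A. F. (1999). Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association*, 94.

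Kotekal, S., and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Müller, U. U., Schick, A., and Wefelmeyer, W. (2004). Estimating linear functionals of the error distribution in nonparametric regression. *Journal of Statistical Planning and Inference*, 119.

Neumeyer, N., and Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. *Journal of Multivariate Analysis*, 101.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, 62.

Newey, W. K., and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Noh, H., El Ghouch, A., and Van Keilegom, I. (2013). Quality of fit measures in the framework of quantile regression. *Scandinavian Journal of Statistics*, 40.

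Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Song, X., and Taamouti, A. (2021). A nonparametric measure of heteroskedasticity. *Journal of Statistical Planning and Inference*, 212.

Wornbard, J., Shen, Z., Meunier, D., and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.

Zhang, Y., Liu, L., and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
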